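# A non-unique link between Matérn fields and stochastic partial differential equations: the second order case

Claude

*Autonomous unpublished manuscript*

**Summary.** The Matérn field of order $\alpha=2$ solves the stochastic partial differential equation (SPDE) $(\kappa^2-\Delta)x=\mathcal W$. We ask whether it solves any other scalar linear differential equation with smooth real coefficients and white noise forcing. In $\mathbb R^d$, $d\ge3$, and on the sphere $\mathbb S^2$, it does not. In the plane it solves exactly one further equation for each oriented straight line, with a drift that forms a jet along the line.

More generally, for $d\ge2$ we list all such equations solved by a stationary field whose reciprocal spectrum is a positive quartic with leading term $|k|^4$. In the plane the list includes wind fronts that leave no trace in the covariance, and fields whose only SPDEs have non-constant periodic coefficients. The isotropic oscillating fields solve no such equation in $\mathbb R^d$, but on $\mathbb S^2$ they do along one curve of parameter values. Finally, smooth elliptic second order models on a compact surface, with Neumann or Robin conditions, are all determined by their laws if and only if the Euler characteristic is negative.

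**Keywords:** Advection, Gaussian Markov random fields, Identifiability, Matérn covariance, Spectral factorisation, Stochastic partial differential equations.

## 1. Introduction

Whittle (1954) showed that the planar Matérn field of smoothness one solves

$$(\kappa^2-\Delta)x(u)=\mathcal W(u),\tag{1}$$

where $\mathcal W$ is Gaussian white noise. Lindgren, Rue and Lindström (2011), LRL below, made equations of this kind the definition of the model. They let the coefficients depend on location, suggest adding a directional derivative (their Sec. 3.4), and propose that a covariate such as wind could enter as a drift. One then interprets the coefficients, although the data only inform about the law of the field. It is natural to expect that different equations give different fields, apart from obvious symmetries, and that varying coefficients give a non-stationary field.

For constant coefficients the matter is algebraic. The spectrum is the reciprocal squared modulus of the symbol (Whittle, 1954; Heine, 1955; Carrizo Vergara et al., 2022), and only the sign of the drift is lost. A positive self-adjoint operator $L$ is recovered from the covariance $L^{-2}$ by functional calculus, and Bolin and Kirchner (2023) characterise when two Whittle–Matérn models of that type have equivalent laws. Simultaneous autoregressions are far from unique when no sparsity is imposed (Ver Hoef et al., 2018). None of these results covers a local operator with a variable drift.

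In that case one must find all differential operators $L$ with a given $L^*L$. Partial differential operators are known to factorise non-uniquely. The closest result we know is that of Shemyakova (2007), who gives parametric families of factorisations of $\partial_1^2\partial_2^2$, without requiring the factors to be adjoint. One of our equations is also the Einstein–Weyl equation of conformal geometry (Eastwood and Tod, 1997), or its analogue on surfaces (Calderbank, 1998; Randall, 2014).

The purpose of this paper is to solve the factorisation problem for the Matérn field of order two and its stationary relatives. Both expectations above fail, and they fail already for (1). Sec. 2 states the two main results. Sec. 3 treats the sphere and non-stationary models on compact surfaces, Sec. 4 gives an example, and Sec. 5 discusses the limitations. The appendices contain operator identities (A) and the proofs for $\mathbb R^d$ (B) and for surfaces (C).

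## 2. Preliminaries and main results

### 2.1. Quartic spectra and their SPDEs

Let $x$ be a centred stationary Gaussian field on $\mathbb R^d$, $d\ge2$, with spectrum $(2\pi)^{-d}/S(k)$, where

$$S(k)=|k|^4+k^{\mathsf T}Ak+c>0\quad\text{for all }k\in\mathbb R^d,\tag{2}$$

and $A$ is real and symmetric. For $d\ge4$ this is a generalised field. Its precision operator is $Q=\Delta^2-\nabla\cdot A\nabla+c$, and its covariance operator is $\Sigma=Q^{-1}$.

The Matérn field with $\alpha=2$ has $A=2\kappa^2I$ and $c=\kappa^4$. The oscillating fields of LRL (Sec. 3.3), defined there through a complex equation, have $A=2\kappa^2\cos(\pi\theta)I$ and $c=\kappa^4$, with $0<\theta<1$.

**Definition 1.** Let $O$ be a non-empty connected open set, and let $L$ be a scalar linear differential operator of any order with real $C^\infty$ coefficients on $O$. We say that $x$ *solves the SPDE with operator $L$ on $O$* if $Lx$ is unit white noise there, that is,
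$$\mathsf{Var}\langle x,L^*\phi\rangle=\|\phi\|^2\quad\text{for all }\phi\in C_c^\infty(O).$$
We identify $L$ with $-L$.

No boundary conditions or growth conditions are imposed. For a unit vector $e$ in the plane, $e^\perp$ is its anticlockwise rotation by a right angle.

### 2.2. Main results

**Main result 1.** *Let $x$ be the Matérn field with $\alpha=2$ and $\kappa>0$, and let $O$ be as in Definition 1. If $d\ge3$, the only SPDE that $x$ solves on $O$ is (1). If $d=2$, it solves exactly (1) and the equations*

$$\left[\kappa^2-\Delta+\frac{4\kappa}{1+4\kappa^2t^2}\left\{(2\kappa t\,e+e^\perp)\cdot\nabla-\kappa\right\}\right]x=\mathcal W,\qquad t=e\cdot u-t_0,\tag{3}$$

*where $e$ is a unit vector and $t_0\in\mathbb R$.*

The drift in (3) has speed $4\kappa$ along the line $t=0$ and decays away from it. The solution is nevertheless exactly stationary and isotropic. Main result 1 is the case $S=(\kappa^2+|k|^2)^2$ of the following classification.

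**Main result 2.** *Let $x$ satisfy (2), with $d\ge2$. Then $x$ solves an SPDE on $O$ if and only if*

$$S(k)=(\kappa^2+|k|^2)^2+\gamma\,(e\cdot k)^2\tag{4}$$

*for some $\kappa>0$ and unit vector $e$, with $\gamma>-4\kappa^2$ when $d=2$ and $\gamma\ge0$ when $d\ge3$. The operators are the following, where $e$ ranges over the unit vectors for which (4) holds.*

*(i) If $\gamma\ge0$, the operators $\kappa^2+\sqrt\gamma\,e\cdot\nabla-\Delta$.*

*(ii) If $d=2$, the operators*

$$L_g=\kappa^2-\Delta+\frac{g'(t)\,e\cdot\nabla+e^\perp\cdot\nabla-\kappa}{g(t)},\qquad t=e\cdot u,\tag{5}$$

*where $g$ is any real solution of*

$$g''=\gamma g+2\kappa,\qquad (g')^2=\gamma g^2+4\kappa g-1.\tag{6}$$

*Each listed operator is a bijection from $H^2(\mathbb R^d)$ to $L^2(\mathbb R^d)$, and $x$ solves its SPDE on all of $\mathbb R^d$.*

Some remarks on this result follow.

(a) The solutions of (6) are bounded away from zero. Up to translation they are
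$$g(t)=\kappa t^2+\frac1{4\kappa}\quad(\gamma=0),\qquad g(t)=\frac{-2\kappa\pm\sqrt{4\kappa^2+\gamma}\,\cosh(\sqrt\gamma\,t)}{\gamma}\quad(\gamma\ne0).$$
They describe a jet for $\gamma=0$, two kinds of front for $\gamma>0$, and a periodic drift for $\gamma<0$.

(b) For $\gamma=-4\omega^2$ with $0<\omega<\kappa$, and $\kappa_0^2=\kappa^2-\omega^2$,
$$S(k)=(\kappa_0^2+|k-\omega e|^2)(\kappa_0^2+|k+\omega e|^2).$$
In the plane this stationary field solves SPDEs with period $\pi/\omega$, but none with constant coefficients. A spectrum that cannot be factorised in Whittle's sense may thus be factorised by giving up translation invariance.

(c) The isotropic oscillating fields are not of the form (4). They solve no real scalar SPDE on any open subset of $\mathbb R^d$, $d\ge2$.

(d) The damping term of $L_g$ is $\kappa^2-\kappa/g$. It is negative somewhere whenever $g>0$, and in particular in (3). It is positive everywhere for the fronts with $g<0$. Requiring positive damping on the whole plane therefore removes the jets but not those fronts.

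## 3. Extensions: beyond stationary fields in flat space

### 3.1. Matérn and oscillating fields on the sphere

On the unit sphere, the Matérn and oscillating fields of order two have precision

$$Q=(\mu-\Delta)^2+\eta^2,\qquad \mu+i\eta=\kappa^2e^{i\pi\theta},\quad\kappa>0,\quad0\le\theta<1.\tag{7}$$

Curvature changes the answer for both types.

**Theorem 1.** *The field (7) solves an SPDE on the whole of $\mathbb S^2$ if and only if $\theta=0$ or $4\mu=\eta^2-3$. If $\theta=0$, the only operator is $\kappa^2-\Delta$. If $4\mu=\eta^2-3$, the operators are*

$$-\Delta+\frac{2\eta\{\eta t\,(e-tu)+e\times u\}\cdot\nabla}{1+\eta^2t^2}+(1+\eta^2)\left(\frac14-\frac1{1+\eta^2t^2}\right),\qquad t=e\cdot u,\tag{8}$$

*one for each unit vector $e\in\mathbb R^3$.*

For each $0<\theta<1$, exactly one value of $\kappa$ satisfies the condition. The isotropic field is then generated by a jet around any great circle.

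### 3.2. Non-stationary fields on compact surfaces

Let $\Omega$ be a compact connected Riemannian surface with smooth, possibly empty, boundary. Consider

$$L=q+m\cdot\nabla-\nabla\cdot H\nabla,\qquad n\cdot H\nabla v+\beta v=0\ \text{ on }\partial\Omega,$$

where $n$ is the outward normal, all coefficients are real and smooth, and $H$ is symmetric positive definite. Call the model *admissible* if $L$ maps the $H^2$ functions satisfying the boundary condition bijectively onto $L^2(\Omega)$. Its field is $x=L^{-1}\mathcal W$. The class is closed under multiplying $L$ on either side by a smooth positive function, so it allows a varying scaling $\tau(u)$ and a varying noise variance.

**Theorem 2.** *If two admissible models have the same law, then they have the same $H$ and $\beta$, and $m_1-m_2$ is tangent to $\partial\Omega$. They coincide if $m_1=m_2$ on a set with an accumulation point. Distinct admissible models with the same law exist if and only if the Euler characteristic satisfies $\chi(\Omega)\ge0$.*

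For example, all coefficients are identifiable on a planar region with at least two holes.

Boundary conditions also remove the jets. The drift in (3) has a non-zero component along $e^\perp$ everywhere, so it cannot be tangent to the whole boundary of a bounded domain. Together with the classification in App. B.2, this shows that (1) with Neumann conditions on a smooth bounded planar domain is the only admissible model with its law.

## 4. Example: an invisible front

Take $\kappa=4$, $\gamma=36$, $e=(1,0)$ and the lower sign in remark (a). Then (5) is $q+m\cdot\nabla-\Delta$, with

$$m(u)=\frac{(30\sinh6u_1,\,-18)}{4+5\cosh6u_1},\qquad q(u)=16+\frac{72}{4+5\cosh6u_1}.$$

The wind tends to $(6,0)$ on the right and to $(-6,0)$ on the left. On the line $u_1=0$ it equals $(0,-2)$, and the damping rises there from 16 to 24.

A model with constant coefficients has variance
$$\frac{\arctan\{|m|/(2\sqrt q)\}}{2\pi|m|\sqrt q}.$$
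Reading this formula locally suggests that the variance is about 23% lower at the front than far from it. In fact the field is exactly stationary, with $S(k)=(16+|k|^2)^2+36k_1^2$. No number of independent realisations can locate the front, or distinguish it from a uniform wind.

## 5. Discussion

Coefficients that vary on the scale of the correlation range need not have a local interpretation, since their effects can cancel exactly. For the spectra (2), the results list all the ways in which this happens, and show that among dimensions $d\ge2$ it happens only in the plane.

The results concern real scalar equations without time, and continuous models rather than their finite element matrices. For even $\alpha\ge4$, composing the operator in (3) with $(\kappa^2-\Delta)^{\alpha/2-1}$ gives non-standard equations for the planar Matérn field, but we have not classified all equations of those orders. Theorem 2 also leaves open how many models can share a law when $\chi(\Omega)\ge0$.

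## A. Operator identities

**Lemma 1.** *If a field (2) or (7) solves the SPDE with operator $L$ on $O$, then $\pm L=q+m\cdot\nabla-\Delta$ for some smooth $q$ and $m$, and $L^*L=Q$ on $O$.*

*Proof.* Polarisation gives $L\Sigma L^*=I$ on $O$. The operator $\Sigma$ is pseudo-differential with principal symbol $|k|^{-4}$. If $L$ has principal symbol $\ell$, then $|\ell|^2|k|^{-4}=1$. So $L$ has order two and principal part $\pm\Delta$.

Applying parametrices of $L$ and $L^*$ shows that $\Sigma$ is a parametrix of $L^*L$. It is also one of $Q$. Hence $Q-L^*L$ is a smoothing differential operator, and so is zero. □

**Lemma 2.** *For $L=q+m\cdot\nabla-\Delta$ on an open subset of $\mathbb R^d$, we have $L^*L=\Delta^2-\nabla\cdot A\nabla+c$, with the functions*

$$A=\nabla m+(\nabla m)^{\mathsf T}+mm^{\mathsf T}+(2q-\nabla\cdot m)I,\qquad c=q^2-\Delta q-\nabla\cdot(qm).\tag{9}$$

*When $d=2$, put $z=(u_1+iu_2)/2$, $\partial=\partial_1-i\partial_2$, $\bar\partial=\partial_1+i\partial_2$, and*
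$$a=\tfrac12(m_1+im_2),\qquad F=\tfrac14(A_{11}-A_{22}+2iA_{12}),\qquad r=\tfrac14\operatorname{tr}A.$$
*Then (9) is equivalent to*

$$F=\bar\partial a+a^2,\qquad r=q+|a|^2,\tag{10}$$

$$c=|\partial a-r|^2-2r|a|^2+|F|^2-\Delta r+2\operatorname{Re}\{\bar a(\partial F-\bar\partial r)\}.\tag{11}$$

*Proof.* Expand $\|Lv\|^2$ for $v\in C_c^\infty$. The cross terms are given by Rellich's identity,
$$-2\int\Delta v\;m\cdot\nabla v=\int\Big\{2\sum_{i,j}\partial_im_j\,\partial_iv\,\partial_jv-(\nabla\cdot m)|\nabla v|^2\Big\},$$
and by
$$-2\int qv\Delta v=\int(2q|\nabla v|^2-v^2\Delta q),\qquad 2\int qv\,m\cdot\nabla v=-\int v^2\,\nabla\cdot(qm).$$
This proves (9). Its trace-free part and trace give (10).

For (11), insert $q=r-|a|^2$ in $c=q^2-\Delta q-2\operatorname{Re}\partial(qa)$. By (10),
$$\Delta|a|^2=2\operatorname{Re}(\bar a\,\partial F)-4|a|^2\operatorname{Re}\partial a+|\partial a|^2+|F-a^2|^2,$$
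$$\partial(qa)=a\,\partial r+(r-2|a|^2)\partial a-a^2(\bar F-\bar a^2).$$
Collecting terms gives (11). □

## B. Proof of the main results

If $q$ and $m$ are constant, then $L^*L$ has symbol $(q+|k|^2)^2+(m\cdot k)^2$. As $d\ge2$, this is positive everywhere exactly when $q>0$. This gives case (i) of Main result 2. Since $A$ is constant, (9) shows that $q$ is constant whenever $m$ is. It remains to treat non-constant $m$.

### B.1. The field solves the listed equations

Take $e=(1,0)$, so that $m=(g'/g,\,1/g)$ and $q=\kappa^2-\kappa/g$. By (6), these coefficients and their derivatives are bounded, and $m_1'=g^{-2}-2\kappa/g$. Then (9) gives

$$A_{11}=g''/g+2q=2\kappa^2+\gamma,\qquad A_{12}=m_2'+m_1m_2=0,$$
$$A_{22}=g^{-2}+2q-m_1'=2\kappa^2,\qquad c=q^2-\kappa^2m_1'=\kappa^4.$$

So $L_g^*L_g=Q$, and $\|L_gv\|$ is equivalent to the $H^2$ norm. Thus $L_g:H^2\to L^2$ is injective with closed range.

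To show that it is onto, let $w\in L^2$ satisfy $L_g^*w=0$, and put $v=gw$. Let $\widetilde L$ be $L_g$ with the sign of $m_2$ reversed. Then $\widetilde Lv=gL_g^*w=0$. By reflection, $\widetilde L^*\widetilde L=Q$, so $Qv=0$. If $\gamma\le0$, then $v$ is tempered, and $S>0$ gives $v=0$.

If $\gamma>0$, take the Fourier transform in $u_2$. For almost every frequency $k$, the function $v_k(t)$ is a combination of $e^{\pm\lambda t}$ and $e^{\pm(\lambda+\sqrt\gamma)t}$, where $\lambda>0$ solves $\lambda^2+\sqrt\gamma\lambda=\kappa^2+k^2$. The last two terms are absent, because $v_k/g\in L^2(\mathbb R)$ and $|g|\asymp e^{\sqrt\gamma|t|}$.

As $t\to\pm\infty$, we have $m_1\to\pm\sqrt\gamma$ and $1/g\to0$. Hence $\widetilde L$ multiplies $e^{\pm\lambda t+iku_2}$ by a factor tending to $2\sqrt\gamma\lambda\ne0$. The first two terms are therefore absent as well, and $v=0$.

It follows that $L_g\Sigma^{1/2}$ is a surjective isometry of $L^2$. Hence $L_g\Sigma L_g^*=I$, so $L_gx$ is white noise.

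### B.2. There are no others in the plane

Suppose $L^*L=Q$ on $O$ and $m$ is not constant. Put $N=c-|F|^2$. By Lemma 2,

$$\bar\partial a=F-a^2,\qquad |\partial a-r|^2-2r|a|^2=N,\tag{12}$$

with constants $F$, $r$ and $N$. Since
$$S(k)=|(k_1+ik_2)^2+F|^2+2r|k|^2+N$$
is positive, $(r,N)\ne(0,0)$.

*Step 1: an exact derivative.* Let $T(\zeta,f)$ solve $T_\zeta=F-T^2$ with value $f$ at a fixed $\zeta_0$. It is a Möbius function of $f$, so locally we may write $a=T(\bar z,f(z))$. The first equation in (12) says that $f$ is holomorphic. Thus $a$ is real analytic on $O$, and it suffices to identify it on a small disc where
$$E=\bar F-\bar a^2=\partial\bar a$$
does not vanish.

The function $p=\partial a/(F-a^2)$ is holomorphic there, because $\bar\partial$ multiplies both numerator and denominator by $-2a$. Put $K=\bar p-r/E$, so that $\partial K=-2r\bar a/E$. The second equation in (12) reads $(\partial a-r)KE-2r|a|^2=N$. Dividing by $E$ gives

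$$\partial(aK)=r\bar p+n/E,\qquad n=N-r^2.\tag{13}$$

Also $K\not\equiv0$, since otherwise $\partial K=0$ would give $r=0$ and then $N=0$.

*Step 2: $p$ is constant.* Treat $z$ and $\zeta=\bar z$ as independent complex variables. Then $\bar p$ depends only on $\zeta$. The function $\bar a$ extends to a solution $b$ of $b_z=\bar F-b^2$, namely
$$b=\omega\coth\{\omega(z-h(\zeta))\}\quad(\omega^2=\bar F\ne0),\qquad b=\frac1{z-h(\zeta)}\quad(F=0),$$
for a holomorphic $h$. Integrating (13) will continue $a$ meromorphically to all $z\in\mathbb C$, and the equation $a_\zeta=F-a^2$ persists under this continuation.

If $F\ne0$, then $2\bar F/E=1+(b/E)_z$, so
$$aK=s(\zeta)z+\frac{nb}{2\bar FE}+C(\zeta),\qquad s=r\bar p+\frac n{2\bar F}.$$
For fixed $\zeta$, the expression $a_\zeta+a^2-F$ is a quadratic in $z$ whose coefficients are rational in $e^{2\omega z}$. Its leading coefficient is $s^2/K^2$. As $z$ is transcendental over these rational functions, $s=0$. Here $r=0$ would force $N=0$. So $r\ne0$ and $p$ is constant.

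If $F=0$, then
$$a=\frac{-n(z-h)^3/3+r\bar pz+C(\zeta)}{\bar p+r(z-h)^2}.$$
If $n\ne0$, then for generic $\zeta$ this grows like $z^j$ as $z\to\infty$, with $j=1$ or $3$, while $a_\zeta=O(z^j)$. That contradicts $a_\zeta=-a^2$. Hence $n=0$, $r\ne0$ and $a=\bar p/z+O(z^{-2})$. The terms of order $1/z$ in $a_\zeta=-a^2$ show that $p$ is constant.

In both cases,

$$r\ne0,\qquad N=r^2-2rFp.\tag{14}$$

*Step 3: reduction to one variable.* The values of $a$ satisfy
$$|p(F-a^2)-r|^2-2r|a|^2=N.$$
This polynomial equation in $(a,\bar a)$ is non-trivial, since the coefficient of $a\bar a$ is $-2r$. So the image of $a$ has no interior, and its Jacobian $(|p|^2-1)|E|^2$ vanishes. Thus $|p|=1$.

Rotating the axes through an angle $\vartheta$ multiplies $p$ by $e^{2i\vartheta}$, so we may take $p=1$. Then $a$ depends only on $t=u_1$, with $a'=F-a^2$, and $F$ is real by (14). With $\mu=r-F$, equations (12) and (14) give

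$$(|a|^2-F)^2=4\mu(\operatorname{Im}a)^2,\qquad S(k)=(\mu+|k|^2)^2+4Fk_1^2.$$

Positivity of $S$ forces $\mu=\kappa^2>0$ and $\gamma=4F>-4\kappa^2$. Moreover $\operatorname{Im}a\not\equiv0$, since $a$ is not constant. By analyticity, and after a half-turn of the axes if necessary,
$$|a|^2-F=2\kappa\operatorname{Im}a.$$

Put $g=1/(2\operatorname{Im}a)$ on an interval where this is finite. The imaginary part of $a'=F-a^2$ gives $a=(g'+i)/(2g)$. The last display is then the second equation in (6), and the real part of $a'=F-a^2$ gives the first. Finally, $q=r-|a|^2=\kappa^2-\kappa/g$. So $L=L_g$ on a disc, and on all of $O$ by analyticity.

### B.3. There are no others when $d\ge3$

In this section $a=m/2$ is a vector. With $P=A/4$, equation (9) reads

$$\operatorname{sym}\nabla a+aa^{\mathsf T}=P+\Lambda I,\qquad\Lambda=(\nabla\cdot a-q)/2.\tag{15}$$

Taking the divergence of its trace-free part gives an elliptic system with principal part $\Delta a+(1-2/d)\nabla\nabla\cdot a$ and a polynomial non-linearity. Smooth solutions of analytic elliptic systems are analytic (Morrey, 1958), so we may work locally.

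**Case 1: $A=2\mu I$.** Absorb $P$ into $\Lambda$, so that $q=\mu+\nabla\cdot a-2\Lambda$. Then (15) is the flat Einstein–Weyl equation, whose solutions are locally gradients (Eastwood and Tod, 1997). We include the calculation. The equation restricts to affine subspaces, so for this purpose we may take $d=3$.

Write
$$\partial_ja_l=-a_ja_l+\Lambda\delta_{jl}+\varepsilon_{jlk}f_k,$$
so that $\nabla\times a=2f$. Put $\beta=\nabla\Lambda+\Lambda a$ and $w=\Lambda f+a\times\beta$. Taking the curl in the index $j$ gives
$$\partial_jf_l=-3a_jf_l+(a\cdot f)\delta_{jl}+\varepsilon_{jlk}\beta_k.$$
These two equations imply $\nabla(a\cdot f)+3(a\cdot f)a=w$. A second curl then gives

$$\partial_j\beta_l=-3a_j\beta_l-6f_jf_l+3|f|^2\delta_{jl}+\varepsilon_{jlk}w_k.\tag{16}$$

Take the curl once more, and contract both free indices with a vector $n\in\mathbb C^3$ satisfying $n\cdot n=0$. Write $f_n=n\cdot f$, and so on, and let $\sigma=n\cdot(a\times f)$. The four terms on the right of (16) contribute
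$$-6f_n\beta_n-18f_n\sigma-3a_nw_n,\qquad-18f_n\beta_n+36f_n\sigma,\qquad0,\qquad3a_nw_n+6f_n\sigma.$$
Their sum is $-24f_n(\beta_n-\sigma)$, and it must vanish. Hence $\beta=a\times f$ on the open set where $f\ne0$. There $\nabla\cdot\beta=2|f|^2$, whereas the trace of (16) gives $3|f|^2$. So $f\equiv0$.

Return to general $d$ and write $a=\nabla\log\psi$. By (15), the Hessian of $\psi$ is a multiple of $I$, so $\psi=c_0+c_1\cdot u+c_2|u|^2$. With $D=|c_1|^2-4c_0c_2$, we have $|\nabla\psi|^2=4c_2\psi+D$, and (9) gives

$$q=\mu+\frac{(2d-8)c_2}{\psi}-\frac D{\psi^2},\qquad c=\mu^2-\frac{8\mu c_2}{\psi}+\frac{D^2}{\psi^4}.$$

If $\psi$ is not constant, then $D=0$, $\mu c_2=0$ and $c=\mu^2$. Since $c>0$, we get $c_2=0$ and then $c_1=0$, a contradiction. So $m=0$.

**Case 2: $A$ is not a multiple of $I$.** We follow the solution to infinity along a complex null line. Choose $n\in\mathbb C^d$ with $n\cdot n=0$ and $n^{\mathsf T}Pn=1$. Choose complex linear coordinates $(t,s,y)$, centred at a point of $O$, with $\partial_t=n\cdot\nabla$ and metric $2\,dt\,ds+dy\cdot dy$. With subscripts denoting components, (15) contains the following equations for each coordinate $y_j$:

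$$\partial_ta_t+a_t^2=1,\qquad(\partial_t+2a_t)a_{y_j}=2P_{ty_j}-\partial_{y_j}a_t,$$
$$\Lambda=\partial_{y_j}a_{y_j}+a_{y_j}^2-P_{y_jy_j},\qquad(\partial_t+2a_t)a_s=2P_{ts}+2\Lambda-\partial_sa_t.$$

After replacing $n$ by $-n$ if necessary, the first equation gives
$$a_t=\frac{1-h\epsilon}{1+h\epsilon},\qquad\epsilon=e^{-2t},$$
with $h=h(s,y)$ holomorphic. The others then continue $a$ analytically, for small $(s,y)$, along a path to $t=+\infty$ that avoids the poles of $a_t$. All of (15) persists.

Let $\mathcal R$ consist of the polynomials in $t$ whose coefficients are holomorphic in $(\epsilon,s,y)$ near the origin and vanish at $\epsilon=0$. If $G\in\mathbb C+\mathcal R$, then every holomorphic solution $X$ of $(\partial_t+2a_t)X=G$ lies in $\mathbb C+\mathcal R$. This follows by using the integrating factor $(1+h\epsilon)^2/\epsilon$ and integrating term by term. Applying it successively shows that every component of $a$ lies in $\mathbb C+\mathcal R$.

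Let $v$ be the constant part of $a$. Then $v\cdot n=1$ and $vv^{\mathsf T}=P+\Lambda_\infty I$. This matrix has rank one, so $-\Lambda_\infty$ is an eigenvalue of $P$ and is real. Hence $v=\omega e$, with $e$ a real unit vector and $\omega\ne0$. With $Z=e^{-2v\cdot u}$, we can write
$$a=v+\sum_{j\ge1}Z^jb_j,$$
where each $b_j$ is polynomial in $t$.

Let $\mathcal D$ be the trace-free symmetric gradient, and $\circ$ the trace-free symmetric product. Then (15) becomes

$$\mathcal Db_j-2(j-1)\,v\circ b_j=-\sum_{i=1}^{j-1}b_i\circ b_{j-i}.\tag{17}$$

For $d\ge3$, the kernel of $\mathcal D$ consists of the conformal Killing fields, which are polynomials of degree at most two. In particular $b_1$ is one of them. For $j\ge2$, the homogeneous solutions of (17) are $Z^{1-j}$ times such a field, and no non-zero one is polynomial in $t$. Consequently $b_1$ determines every $b_j$. Also, the fifth derivatives of $b_2$ solve the homogeneous equation, so $b_2$ is a polynomial.

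Suppose $b_1\ne0$, and let $B$ be its part of highest degree. The map $b\mapsto v\circ b$ is injective. Comparing highest degrees in (17) with $j=2$ therefore gives $B\circ B=2v\circ B'$ for some $B'$. On the orthogonal complement of $e$, which has dimension at least two, this says that $BB^{\mathsf T}$ is a multiple of the identity. That forces $B=\phi e$ for a scalar polynomial $\phi$. Now $\mathcal DB=\nabla\phi\circ e=0$, so $\phi$ is constant.

Thus $b_1=-2Cv$ for a constant $C$, possibly zero. The field $v(1-CZ)/(1+CZ)$ solves the trace-free part of (15) and has this first coefficient, so it equals $a$. Continuing back to $O$, we find that $m$ is parallel to $e$, and that $m$ and $q$ depend only on $e\cdot u$.

Restricted to a plane containing $e$, equations (9) are now the planar equations for the restriction of $S$. By App. B.2, a non-constant solution would have the non-zero transverse component $1/g$. So $m$ is constant. This completes the proof of Main results 1 and 2. □

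## C. Proofs for surfaces

### C.1. Proof of Theorem 1

An operator $L=q+m\cdot\nabla-\Delta$ on $\mathbb S^2$ has index zero. If $L^*L=Q$, it is injective, hence invertible, and $L\Sigma L^*=I$. By Lemma 1, it therefore suffices to find all solutions of $L^*L=Q$.

Use stereographic coordinates with metric $\lambda^2|du|^2$, where $\lambda=1/(1+|z|^2)$. The spherical norm of $L(\lambda w)$ equals the Euclidean norm of $\lambda L(\lambda w)$, and $\lambda L\lambda$ has the form in Lemma 2. Its quantities are
$$a=a_0+\tfrac12\lambda^2(m_1+im_2),\qquad a_0=\lambda z,\qquad r=\lambda^2(q+|m|^2/4+1),$$
where $|m|$ is the spherical length. Here $\partial a_0=\lambda^2$ and $\bar\partial a_0+a_0^2=0$.

Compare with the operator $\mu-\Delta$. The term $\eta^2$ in $Q$ adds $\eta^2\lambda^4$ to $c$. Putting $\rho=\mu+1$ and using $\bar\partial\lambda^2=-2\lambda^2a_0$ in (11), we find that $L^*L=Q$ is equivalent to

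$$q=\mu-|m|^2/4,\qquad\bar\partial a+a^2=0,\qquad|\partial a-\rho\lambda^2|^2-2\rho\lambda^2|a-a_0|^2=\kappa^4\lambda^4.\tag{18}$$

Since $m$ is bounded, $a=1/\bar z+O(|z|^{-2})$ at infinity. By (18), $f=\bar z-1/a$ is meromorphic, and it is bounded near infinity. Its poles are the zeros of $a$, and each has index equal to its order. As $a$ has winding number one on large circles, $f$ has a single simple pole. Hence
$$a=\bar\partial\log\Psi,\qquad\Psi=(z-z_0)(\bar z-z_1)+\delta,\qquad\partial a=\delta/\Psi^2,$$
for constants $z_0,z_1$ and $\delta\ne0$. The function $\varphi=\lambda\Psi$ is the restriction to $\mathbb S^2$ of a complex affine function on $\mathbb R^3$. It has no zeros on the sphere, and $a-a_0=\bar\partial\log\varphi$.

If $\varphi$ is constant, then $m=0$, and (18) holds exactly when $\eta=0$.

Otherwise, put $\Pi=1+z\bar z$. The last equation in (18) becomes the polynomial identity
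$$|\delta\Pi^2-\rho\Psi^2|^2-2\rho|\Psi|^2\,|\Pi\,\bar\partial\Psi-z\Psi|^2=\kappa^4|\Psi|^4.$$
The polynomial $\Psi$ is irreducible in $\mathbb C[z,\bar z]$ and does not divide $\Pi$. So it divides $\bar\delta\Pi^2-\rho\bar\Psi^2$. This forces $\rho\ne0$, and $\Psi$ divides one of the two factors $\sqrt{\bar\delta}\,\Pi\pm\sqrt\rho\,\bar\Psi$. Comparing degrees gives $\bar\varphi=C+C'\varphi$ for constants $C$ and $C'$.

Up to a constant factor, therefore, $\varphi=t+c_0$, where $t=e\cdot u$ for a real unit vector $e$, and $c_0\notin[-1,1]$. We have
$$\frac{\partial a}{\lambda^2}=1+\Delta_{\mathbb S^2}\log\varphi=\frac{c_0^2-1}{\varphi^2},$$
so the last equation in (18) reads

$$\left|\frac{c_0^2-1}{(t+c_0)^2}-\rho\right|^2-\frac{2\rho(1-t^2)}{|t+c_0|^2}=\kappa^4,\qquad-1\le t\le1.\tag{19}$$

Regard this as an identity of rational functions of $t$. A real $c_0$ would leave a pole of order four. For non-real $c_0$, the double pole at $-c_0$ cancels only if
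$$\bar c_0^2-1=\rho(\bar c_0-c_0)^2.$$
So $c_0^2$ is real. This gives $c_0=1/(is)$ for some real $s\ne0$, and $\rho=(1+s^2)/4$.

With these values, the left side of (19) is identically $\rho^2+2\rho$. It equals $\kappa^4=(\rho-1)^2+\eta^2$ exactly when $s^2=\eta^2$. Thus $4\mu=\eta^2-3$, and after changing the sign of $e$ if necessary, $\varphi\propto1+i\eta t$.

Finally, $m=2(\nabla\log|\varphi|+J\nabla\arg\varphi)$, where $J$ is rotation by a right angle, and $q=\mu-|m|^2/4$. As $e$ varies, these are the operators (8). All of them satisfy (18). □

### C.2. Proof of Theorem 2

The Cameron–Martin space of $L^{-1}\mathcal W$ is the domain of $L$, with norm $\|Lv\|$. Two models therefore have the same law exactly when their domains and these norms agree. In that case $L_1^*L_1=L_2^*L_2$. The principal symbols give $H_1=H_2$, and the domains give $\beta_1=\beta_2$.

Use isothermal coordinates for $H$, with any boundary lying in $u_2=0$. Multiply both operators on the left and right by the same positive functions, so that the measure is Lebesgue measure and the principal part is $-\Delta$. Lemma 2 applies, and $w=a_1-a_2$ represents a positive multiple of $m_1-m_2$. By (10),

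$$\bar\partial w=-(a_1+a_2)w.\tag{20}$$

Next repeat the integrations in Lemma 2 for functions $v$ that are supported in a boundary chart and satisfy the boundary condition. The interior terms cancel. Since $|\partial_2v|\le C|v|$ on the boundary, what remains is
$$0=\|L_1v\|^2-\|L_2v\|^2=\int_{u_2=0}\left\{((m_1-m_2)\cdot n)(\partial_1v)^2+O(|v|\,|\partial_1v|+v^2)\right\}du_1.$$
Take boundary values $\phi(u_1)\cos(ju_1)$, divide by $j^2$ and let $j\to\infty$. This shows that $m_1-m_2$ is tangent to the boundary.

Thus $w$ is real on $u_2=0$. Its reflection is locally Lipschitz and satisfies $|\bar\partial w|\le C|w|$. The similarity principle (Vekua, 1962) says that such a function is locally $e^s$ times a holomorphic function, with $s$ continuous. So either $m_1\equiv m_2$, or all zeros of $m_1-m_2$ are isolated and have positive index. In the first case (10) gives $q_1=q_2$, and the models coincide. In the second case, the Poincaré–Hopf theorem gives $\chi(\Omega)\ge0$, applied to the double of $\Omega$ if there is a boundary. This is the index argument familiar from Hopf's theorem on spheres of constant mean curvature.

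Conversely, suppose $\chi(\Omega)\ge0$. Then $\Omega$ is a sphere, projective plane, torus, Klein bottle, disc, annulus or Möbius band. Each carries a non-trivial smooth circle action. Choose an invariant metric, with Laplacian $\Delta_0$, and let $V$ generate the action.

With Neumann conditions, the operators $L_\pm=1-\Delta_0\pm V\cdot\nabla$ are bijective, by the Lax–Milgram lemma and elliptic regularity. The action preserves the $H^1$ norm, so $\langle(1-\Delta_0)v,V\cdot\nabla v\rangle=0$. Hence $\|L_+v\|=\|L_-v\|$. Multiplying both operators on the left by the square root of the ratio of the two area measures gives distinct admissible models on $\Omega$ with the same law. □

## References

Bolin, D. and K. Kirchner (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli 29*, 1476–1504.

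Calderbank, D. M. J. (1998). Möbius structures and two-dimensional Einstein–Weyl geometry. *Journal für die reine und angewandte Mathematik 504*, 37–53.

Carrizo Vergara, R., D. Allard, and N. Desassis (2022). A general framework for SPDE-based stationary random fields. *Bernoulli 28*, 1–32.

Eastwood, M. G. and K. P. Tod (1997). Local constraints on Einstein–Weyl geometries. *Journal für die reine und angewandte Mathematik 491*, 183–198.

Heine, V. (1955). Models for two-dimensional stationary stochastic processes. *Biometrika 42*, 170–178.

Lindgren, F., H. Rue, and J. Lindström (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach (with discussion). *Journal of the Royal Statistical Society, Series B 73*, 423–498.

Morrey, C. B. (1958). On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. *American Journal of Mathematics 80*, 198–218.

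Randall, M. (2014). Local obstructions to a conformally invariant equation on Möbius surfaces. *Differential Geometry and its Applications 33*. arXiv:1211.2516.

Shemyakova, E. (2007). Parametric factorizations of second-, third- and fourth-order linear partial differential operators with a completely factorable symbol on the plane. *Mathematics in Computer Science 1*. arXiv:1010.3126.

Vekua, I. N. (1962). *Generalized Analytic Functions*. Oxford: Pergamon Press.

Ver Hoef, J. M., E. M. Hanks, and M. B. Hooten (2018). On the relationship between conditional (CAR) and simultaneous (SAR) autoregressive models. *Spatial Statistics 25*, 68–85.

Whittle, P. (1954). On stationary processes in the plane. *Biometrika 41*, 434–449.
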